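\documentclass[10pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\S}[1]{{\mathcal{#1}}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Slow Convergence of Mean Partitions and the Exceptional Role of Three and Four Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least-squares mean of random soft partitions is consistent, and its length is asymptotically normal. We show that nothing more holds in general, unless there are exactly three clusters. For every other number $\ell\ge2$ of clusters and every rate slower than $n^{-1/2}$, there is a single distribution, with a density and a unique expected partition, whose rescaled mean partitions have every probability law on the remaining coordinates as a subsequential limit, up to translation. For $\ell=3$ this is impossible, and exactly one more dimension is lost. For $\ell=4$ it forces the four expected clusters to have equal centered lengths. For $\ell\ge5$ it is the typical behavior, in the sense of Baire, on an open set of distributions. For every $\ell$, no estimator of the expected partition attains a prescribed rate at a typical distribution. The proofs reduce these statements to the geometry of ties in the assignment problem.
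\end{abstract}

\tableofcontents

\section{Introduction}

Consensus clustering summarizes an ensemble of partitions of one dataset by a single partition. A common summary is the mean partition, which minimizes the sum of squared distances to the ensemble \cite{Dimitriadou2002}. To choose the size $n$ of the ensemble, one would like to know how the mean partition approaches its population counterpart, the expected partition.

Topchy et al.~\cite{Topchy2004} proved convergence for concentrated distributions of hard partitions. Jain \cite{Jain2015} admitted soft partitions and arbitrary distributions, and obtained consistency and a central limit theorem. That limit theorem concerns one number, the minimum of the consensus function. For the least-squares criterion, this number is tied to the length of the mean partition. But a partition of $m$ points into $\ell$ clusters has $(\ell-1)m$ coordinates. We ask how far the limit theorem extends to the other ones.

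Fr\'echet means in other spaces can converge more slowly than $n^{-1/2}$. This effect, called smeariness, was found on the circle \cite{Hotz2015} and on spheres \cite{Eltzner2019}; see \cite{Nakabayashi2026} for recent nonstandard limit theorems. Tran et al.~\cite{Tran2021} obtained it in some directions under curvature assumptions. Sch\"otz \cite{Schoetz2019} realized nearly arbitrary rates for extrinsic means by adapting the space to the rate. Hundrieser et al.~\cite{Hundrieser2024} proved a lower bound for all estimators, in which the unfavorable distribution changes with $n$. Density of unique and of non-unique means is studied in \cite{Huckemann2026}. On the positive side, Kolaczyk et al.~\cite{Kolaczyk2020} proved a central limit theorem for concentrated distributions on a quotient by a permutation group. These results do not say in how many directions a mean partition can be slow.

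We answer this question for all $2\le\ell\le m$:
\begin{enumerate}
\itemsep0em
\item[(i)] A mean partition can have arbitrary limit laws, at an arbitrarily slow rate, jointly in all directions except its length if and only if $\ell\neq3$. The case $\ell=4$ is borderline.
\item[(ii)] For every $\ell$ and a typical distribution, this behavior occurs on a subspace of codimension $(\ell-1)^2$, however large the dataset is.
\item[(iii)] No other estimator attains a prescribed rate at a typical distribution.
\end{enumerate}
In each statement, the distribution is fixed and does not change with $n$. The model for a distribution with all limit laws is Doeblin's universal law for sums of independent variables \cite[Section XVII.9]{Feller1971}. His construction needs heavy tails, whereas partitions are bounded.

The mechanism is as follows. Sample partitions with two nearly optimal relabelings flatten the consensus function in the direction of the difference of the relabelings. All directions can be flattened at once if these differences contain a suitable tight frame. We construct such a frame with one weight equal to $(\ell-2)(\ell-4)/4$, and we give dual certificates for three and four clusters.

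Section \ref{sec:geometry} describes the partition space. Section \ref{sec:results} states the asymptotic results, and Section \ref{sec:flexible} derives them from geometric statements. Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{Geometry of Partition Spaces}\label{sec:geometry}

This section recalls the orbit space of \cite{Jain2015} in centered coordinates and introduces its walls. Throughout, $2\le\ell\le m$.

\subsection{Partitions}

A partition is represented by a non-negative $(\ell\times m)$-matrix whose columns sum to one. We subtract $1/\ell$ from every entry. The resulting matrices form a convex body $\S{K}$ in
\[
\S{V}=\{x\in\R^{\ell\times m}:\one^Tx=0\}.
\]
We use the Frobenius inner product and write $|x|$ for the norm. The origin is interior to $\S{K}$, and $|x|\le\sqrt m$ on $\S{K}$. Row $x_a$ of $x$ is the centered membership vector of cluster $a$.

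The group $\Pi$ of permutation matrices acts on the rows. The partition space is $\S{P}=\S{K}/\Pi$ with the metric $\delta(x,z)=\min_{P\in\Pi}|Px-z|$, called $\delta_2$ in \cite{Jain2015}. We have
\[
\delta(x,z)^2=|x|^2+|z|^2-2h_x(z),\qquad h_x(z)=\max_{P\in\Pi}\inner{Px,z}.
\]
We call $\mu$, and the partition it represents, \emph{regular} if $\mu$ is interior to $\S{K}$, has rank $\ell-1$, and has distinct entries in its first column. Regular matrices form a dense open subset of $\S{K}$. For regular $\mu$, the subspace
\[
\S{W}_\mu=\{v\in\S{V}:v\mu^T=0\}
\]
has codimension $(\ell-1)^2$ in $\S{V}$. It lies in the hyperplane $\mu^\perp=\{v\in\S{V}:\inner{v,\mu}=0\}$.

\subsection{Walls}

Suppose that $\mu$ has distinct rows. A matrix $x\in\S{V}$ lies on a \emph{wall} of $\mu$ if there is a $P\ne I$ such that
\[
\inner{x,\mu}=\inner{Px,\mu}>\inner{P'x,\mu}\qquad\text{for all }P'\in\Pi\setminus\{I,P\}.
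\]
We then call $Px-x$ a \emph{wall normal}. The set $\S{N}_\mu\subseteq\mu^\perp$ of wall normals is invariant under positive scaling. It is also invariant under change of sign, as we see by exchanging $x$ and $Px$.

\section{Limit Laws of Mean Partitions}\label{sec:results}

This section first isolates the coordinate that is always asymptotically normal. Then it describes the other coordinates.

\subsection{Fr\'echet Functions}

We identify distributions on $\S{P}$ with $\Pi$-invariant distributions on $\S{K}$. Any distribution on $\S{K}$ defines one by symmetrization. Let $\S{D}$ be the set of those with a Lebesgue density. It is a complete metric space under the total variation distance. A subset is \emph{residual} if it contains a countable intersection of dense open sets, and \emph{meagre} if its complement is residual. Residual sets are dense by Baire's theorem.

Up to an additive constant, the Fr\'echet function $\int\delta(x,z)^2\,dQ(x)$ is twice
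\[
f_Q(z)=\tfrac12|z|^2-\int h_x(z)\,dQ(x).
\]
Its minimizers represent the expected partitions of $Q$. Let $f_n$ be the same function for the empirical distribution of an i.i.d.\ sample of size $n$. Its minimizers represent the mean partitions. We fix a measurable rule that selects a mean partition $M_n$ for every sample.

We also fix a \emph{slow rate}, that is, any positive sequence with
\[
r_n\to0,\qquad\sqrt n\,r_n\to\infty .
\]
Suppose that $Q$ has a unique expected partition $M$, represented by $\mu$. Let $\mu_n$ be a representation of $M_n$ nearest to $\mu$, and put
\[
U_n=(\mu_n-\mu)/r_n .
\]
A \emph{limit law} is a weak limit of the laws of $U_n$ along a subsequence.

\begin{proposition}\label{prop:length}
Suppose that the expected partition is unique. Then $\sqrt n\,(|\mu_n|^2-|\mu|^2)$ is asymptotically normal, and every limit law is supported on $\mu^\perp$.
\end{proposition}

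\begin{proof}
We argue as in \cite{Jain2015}. Homogeneity of $h_x$ gives $\min f_Q=-|\mu|^2/2$ and $\min f_n=-|\mu_n|^2/2$. The integrand is bounded and Lipschitz on $\S{K}$, and $f_n$ is constant on the orbit of $\mu$. Hence $\min f_n=f_n(\mu)+o_P(n^{-1/2})$ by \cite[Theorem 5.7]{Shapiro2009}, which shows the first assertion. It follows that $2\inner{\mu,U_n}+r_n|U_n|^2=(|\mu_n|^2-|\mu|^2)/r_n\to0$ in probability. This shows the second.
\end{proof}

\subsection{Universal Distributions}

\begin{definition}
A distribution $Q\in\S{D}$ with a unique expected partition is \emph{universal} on a subspace $\S{W}\subseteq\S{V}$ if every probability law on $\S{W}$ has a translate that is a limit law of $Q$. It is \emph{fully universal} if it is universal on $\mu^\perp$.
\end{definition}

By Prop.~\ref{prop:length}, no subspace larger than $\mu^\perp$ is possible. The main result determines when $\mu^\perp$ is attained.

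\begin{theorem}\label{thm:main}
For every slow rate and all $2\le\ell\le m$, the following holds:
\begin{enumerate}
\item For $\ell=2$, the fully universal distributions are residual in $\S{D}$.
\item For $\ell=3$, there is no fully universal distribution. Some distribution is universal on a subspace of dimension $2m-2=\dim\mu^\perp-1$.
\item For $\ell=4$, fully universal distributions exist, but they form a meagre set. For each of them, the four rows of $\mu$ have equal length.
\item For $\ell\ge5$, the fully universal distributions are residual in a non-empty open subset of $\S{D}$.
\end{enumerate}
\end{theorem}

The next result shows that most of this behavior is typical for every number of clusters.

\begin{theorem}\label{thm:typical}
All $Q$ in a residual subset of $\S{D}$ have a unique expected partition, which is regular, and satisfy:
\begin{enumerate}
\item $Q$ is universal on $\S{W}_\mu$.
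\item For every $w\in\S{V}\setminus\R\mu$, every law on $\R$ has a translate that is a subsequential limit of the laws of $\inner{w,U_n}$.
\end{enumerate}
\end{theorem}

For $\ell\ge3$, the second assertion covers every single membership value of the mean partition.

\subsection{A Lower Bound for All Estimators}

Slow convergence cannot be avoided by using another consensus method.

\begin{theorem}\label{thm:estimators}
Let $\widehat M_n:\S{P}^n\to\S{P}$ be any measurable estimators. Then all $Q$ in a residual subset of $\S{D}$ have a unique expected partition $M$ and satisfy
\[
\limsup_{n\to\infty}\ \Prob\big(\delta(\widehat M_n,M)>r_n\big)=1 .
\]
\end{theorem}

\section{Flexible Subspaces}\label{sec:flexible}

This section gives a sufficient condition for universality in terms of wall normals, and an obstruction. Together they imply Theorems \ref{thm:main} and \ref{thm:typical}.

\subsection{From Frames to Universality}

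A \emph{Parseval frame} of a subspace $\S{W}$ is a finite family of non-zero vectors $b_i\in\S{W}$ such that $\sum_i\inner{b_i,v}^2=|v|^2$ for all $v\in\S{W}$. It is \emph{connected} if it cannot be split into two non-empty parts whose spans meet only in $0$.

\begin{definition}
A subspace $\S{W}\neq\{0\}$ is \emph{flexible} at $\mu$ if it has a connected Parseval frame contained in the closure $\overline{\S{N}}_\mu$.
\end{definition}

By $\S{D}_\mu$ we denote the closed set of all $Q\in\S{D}$ for which $\mu$ minimizes $f_Q$.

\begin{theorem}\label{thm:transfer}
Let $\S{S}=\S{D}$, or let $\S{S}=\S{D}_{\mu_0}$ for a regular $\mu_0$. Then $\S{S}$ is non-empty. All $Q$ in a residual subset of $\S{S}$ have a unique expected partition, represented by a regular $\mu$, and are universal on every subspace that is flexible at $\mu$.
\end{theorem}

Let $J=I-\one\one^T/\ell$. We call $\mu$ \emph{equilateral} if $\mu\mu^T$ is a positive multiple of $J$.

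\begin{proposition}\label{prop:flexible}
Let $\mu$ be regular.
\begin{enumerate}
\item $\S{N}_\mu$ spans $\mu^\perp$, and $\S{W}_\mu$ is flexible.
\item If $\ell=3$ and the rows of $\mu$ form a right triangle, then some subspace of dimension $2m-2$ is flexible.
\item If $\ell\ge4$ and $\mu$ is equilateral, then $\mu^\perp$ is flexible.
\item If $\ell\ge5$ and $\mu$ is equilateral, then $z^\perp$ is flexible at $z$ for all $z$ near $\mu$.
\end{enumerate}
\end{proposition}

\subsection{Three and Four Clusters}

\begin{proposition}\label{prop:obstruction}
Let $Q\in\S{D}$ have a unique expected partition, represented by $\mu$. Suppose that $\ell=3$, or that $\ell=4$ and the rows of $\mu$ do not all have the same length. Then the support of every limit law is a Lebesgue null set in $\mu^\perp$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:typical}]
Theorem \ref{thm:typical}(1) follows from Theorem \ref{thm:transfer} and Prop.~\ref{prop:flexible}(1). If $w\notin\R\mu$, then $\inner{w,b}\ne0$ for some wall normal $b$. The line $\R b$ is flexible, which gives Theorem \ref{thm:typical}(2).

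For $\ell=2$ we have $\S{W}_\mu=\mu^\perp$. Every matrix in $\S{V}$ of rank $\ell-1$ becomes regular after scaling and a suitable rotation of $\R^m$. Thus there are regular right triangles and regular equilateral matrices. Theorem \ref{thm:transfer} with $\S{S}=\S{D}_{\mu_0}$ and Prop.~\ref{prop:flexible}(2),(3) give the existence statements for $\ell=3,4$. Prop.~\ref{prop:obstruction} gives the restrictions. Equal row lengths occur only for a meagre set of distributions, by Part 1 of Section \ref{app:baire}.

Let $\ell\ge5$. The distributions all of whose expected partitions lie in the neighborhood given by Prop.~\ref{prop:flexible}(4) form an open set. It is non-empty by Theorem \ref{thm:transfer} with $\S{S}=\S{D}_{\mu}$. Now apply the same theorem with $\S{S}=\S{D}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Without further assumptions, the consistency theorem for least-squares mean partitions admits no rate, and the central limit theorem does not extend from the length to the partition itself. The largest dimension in which arbitrary limit laws can occur is $(\ell-1)m-1$, except for three clusters, where it is one less.

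These results concern soft partitions, subsequential limits, and densities that need not be smooth. Typical is meant in the sense of category. It remains open to describe, for $\ell\ge4$, all expected partitions at which full universality is possible.

\begin{appendix}
\small

\section{Preliminaries}

\subsection{Local Form of the Fr\'echet Function}

We begin with the expected partition theorem of \cite{Dimitriadou2002,Jain2016}. Let $\mu$ minimize $f_Q$ over $\S{V}$, and put $h_Q=\int h_x\,dQ$. Then
\[
h_Q(\mu+u)-h_Q(\mu)\le\inner{\mu,u}+\tfrac12|u|^2,
\]
so $\mu$ is the only subgradient of $h_Q$ at $\mu$. Choose measurably in every orbit an element that maximizes $\inner{\cdot,\mu}$. The mean of the chosen element is a subgradient, so it equals $\mu$. In particular, $\mu\in\S{K}$. The choice is almost surely unique, for otherwise the lexicographically largest and smallest choices would have different means. If $Q\in\S{D}$, it follows that $\mu$ is interior to $\S{K}$ and has distinct rows. The law $Q^\mu$ of the chosen element then lives on the open cone
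\[
\S{C}=\{x:\inner{x-Px,\mu}>0\text{ for all }P\ne I\}.
\]

Now let $q$ be any distribution on $\S{K}\cap\S{C}$ with mean $\mu$. Put
\[
k_x(u)=\max_{P\in\Pi}\inner{Px-x,\mu+u}\ge0,\qquad k_q=\int k_x\,dq .
\]
Then
\begin{equation}\label{eq:pop}
f_q(\mu+u)-f_q(\mu)=\tfrac12|u|^2-k_q(u).
\end{equation}
Write $r=r_n$ and $\eta_n=1/(r\sqrt n)$, so that $\eta_n\to0$. For a sample $x^1,\dots,x^n$ from $q$ we obtain
\begin{equation}\label{eq:sample}
r^{-2}\big(f_n(\mu+rv)-f_n(\mu)\big)=\Phi_n(v)-\eta_n\big(\inner{G_n,v}+E_n(v)\big),
\end{equation}
where
\[
\Phi_n(v)=\frac{|v|^2}2-\frac{k_q(rv)}{r^2},\qquad
G_n=\sum_i\frac{x^i-\mu}{\sqrt n},\qquad
E_n(v)=\sum_i\frac{k_{x^i}(rv)-k_q(rv)}{r\sqrt n}.
\]

We use the following maximal inequality \cite[Example 19.7, Corollary 19.35]{Vaart1998}. If $v\mapsto g_x(v)$ vanishes at $0$ and is $L(x)$-Lipschitz on $|v|\le R$, then the expected supremum of its empirical process over this ball is at most $CR\|L\|_{L^2}$. The constant depends only on the dimension. The function $v\mapsto k_x(rv)/r$ is $2\sqrt m$-Lipschitz. Hence
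\begin{equation}\label{eq:maximal}
\mathbb{E}\sup_{|v|\le R}|E_n(v)|\le C_{\ell,m}\,R\sqrt p ,
\end{equation}
where $p$ is the probability that this function does not vanish identically on the ball. In the same way, $\sup_{\S{K}}|f_n-f_q|=O_P(n^{-1/2})$ uniformly in $q$.

\subsection{Clearing the Walls}

Adding mass at a mean makes it unique \cite[Lemma 2.4]{Hundrieser2024}. We need a version with densities that also removes the mass near the walls.

\begin{lemma}\label{lem:clear}
Let $\mu$ be interior to $\S{K}$ with distinct rows. Then $\S{D}_\mu\ne\emptyset$. For every $Q\in\S{D}_\mu$ and $0<\varepsilon<1/2$, there is a distribution $q$ with a density and mean $\mu$ such that:
\begin{enumerate}
\itemsep0em
\item $q$ is within total variation distance $2\varepsilon$ of $Q^\mu$.
\item The support of $q$ is a compact subset of the interior of $\S{K}\cap\S{C}$.
\item $\mu$ represents the only expected partition of $q$.
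\item $q$ dominates a positive multiple of the uniform distribution on a ball, called the \emph{central ball}.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\mu\in\S{C}$, there is an $a>0$ such that the closed ball of radius $a$ about $\mu$ is interior to $\S{K}\cap\S{C}$, and $k_x(u)=0$ whenever $|x-\mu|\le a$ and $|u|\le a$. Put $s=\min\{a,\varepsilon a^2/(8\sqrt m)\}$.

Every partition has a representation $\mu+u\in\S{K}\cap\overline{\S{C}}$, and then $k_\mu(u)=0$. For $|x-\mu|\le s$ we get $k_x(u)\le2s\sqrt m\le\varepsilon a^2/4$. Distinguishing $|u|\le a$ from $|u|>a$ gives
\begin{equation}\label{eq:ball}
k_x(u)\le\varepsilon|u|^2/4 .
\end{equation}
By \eqref{eq:pop}, the uniform distribution on the ball of radius $s$ about $\mu$ defines an element of $\S{D}_\mu$.

Let $q_0$ be $1-\varepsilon$ times the restriction of $Q^\mu$ to a compact subset of the interior of $\S{K}\cap\S{C}$. Let $c$ be the missing mass, and define $y$ by $\int x\,dq_0+cy=\mu$. If the compact set is large enough, then $c\le2\varepsilon$ and $|y-\mu|\le s/2$. We obtain $q$ from $q_0$ by spreading the mass $c$ uniformly on the ball of radius $s/2$ about $y$. Since $\mu$ minimizes $f_Q$, we have $k_{q_0}(u)\le(1-\varepsilon)|u|^2/2$. With \eqref{eq:ball}, this yields $f_q(\mu+u)-f_q(\mu)\ge\varepsilon|u|^2/4$ for $\mu+u\in\S{K}\cap\overline{\S{C}}$.
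\end{proof}

\section{Proofs}

\subsection{Planting Local Minima}

Fix a flexible subspace $\S{W}$ at $\mu$ with a connected Parseval frame $b_1,\dots,b_N\in\overline{\S{N}}_\mu$. Put $u_0=0$. We call $(u_1,\dots,u_k)\in\S{W}^k$ \emph{generic} if
\begin{enumerate}
\itemsep0em
\item[(G1)] for each $i$, the numbers $\inner{b_i,u_0},\dots,\inner{b_i,u_k}$ are distinct, and
\item[(G2)] whenever $v\in\S{W}$ satisfies $\inner{b_i,v-u_{j(i)}}=0$ for all $i$, the map $i\mapsto j(i)$ is constant.
\end{enumerate}
Generic tuples are dense. To see this for (G2), consider a non-constant map $j$ and a value $j^*\ne0$ of it. By connectedness, some $c\ne0$ in the span of $\{b_i:j(i)=j^*\}$ can be written as $c=\sum_{j(i)\ne j^*}\alpha_ib_i$. A solution $v$ can exist only if
\[
\inner{c,u_{j^*}}=\sum_{j(i)\ne j^*}\alpha_i\inner{b_i,u_{j(i)}}.
\]
This excludes finitely many hyperplanes of $\S{W}^k$. The idea of recovering a finite set from its projections goes back to R\'enyi and Heppes \cite{Heppes1956}.

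\begin{lemma}\label{lem:plant}
Let $q$ be as in Lemma \ref{lem:clear}, let $(u_1,\dots,u_k)$ be generic, and let $d_0=0$ and $d_1,\dots,d_k\ge0$. Let $\S{B}_j$ be the closed ball of radius $\rho$ about $u_j$. For every sufficiently small $\rho>0$, there are distributions $q_n$ with densities such that $q_n\to q$ in total variation and:
\begin{enumerate}
\item For large $n$, the matrix $\mu$ represents an expected partition of $q_n$. It is the only one if $d_1,\dots,d_k>0$. If $d_j=0$, then $\mu+r_n\S{B}_j$ contains a minimizer of $f_{q_n}$.
\item Let $G$ be centered Gaussian with the covariance of $q$. For samples of size $n$ from $q_n$,
\[
\liminf_n\Prob(U_n\in\S{B}_j)\ge\Prob\big(\inner{G,u_j}-d_j>\inner{G,u_i}-d_i+2\rho|G|\ \text{ for all }i\ne j\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1.}\ We first build a model for $\Phi_n$. Let $s_{ij}=\inner{b_i,u_j}$. For $\theta\in[-a,a]^k$, put $\theta_{1j}=\theta_j$ for $j\ge1$, and $\theta_{ij}=0$ if $i>1$ or $j=0$. Define
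\[
g_{i,\theta}(s)=\max_{0\le j\le k}\big(s_{ij}s-\tfrac12s_{ij}^2-\theta_{ij}\big),\qquad
\Psi_\theta(v)=\tfrac12|v|^2-\sum_ig_{i,\theta}(\inner{b_i,v}).
\]
The Parseval property gives
\[
\Psi_\theta(v)=\tfrac12\operatorname{dist}(v,\S{W})^2+\sum_i\min_j\big(\tfrac12\inner{b_i,v-u_j}^2+\theta_{ij}\big).
\]
By (G2), the zeros of $\Psi_0$ are exactly $u_0,\dots,u_k$. Choose $\rho$ small, and then $a$ small. Then the balls are disjoint, and (G1) gives $\Psi_\theta(v)=\frac12|v-u_j|^2+\theta_{1j}$ on $\S{B}_j$. Each $g_{i,\theta}$ is convex, piecewise linear, and zero near $0$. Its slopes do not depend on $\theta$, and its breakpoints are continuous in $\theta$. Hence
\begin{equation}\label{eq:ridge}
\Psi_\theta(v)=\tfrac12|v|^2-\sum_\alpha\big(\inner{\beta_\alpha,v}-t_\alpha(\theta)\big)_+
\end{equation}
with finitely many multiples $\beta_\alpha$ of the $b_i$ and continuous functions $t_\alpha>0$. There is a $c>0$ such that for all $\theta\in[-a,a]^k$:
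\begin{enumerate}
\itemsep0em
\item[(a)] $\Psi_\theta>c$ outside the interiors of the balls $\S{B}_j$.
\item[(b)] For $j\ge1$, the minimum of $\Psi_\theta$ on $\S{B}_j$ exceeds $a/2$ if $\theta_j=a$, and is below $-a/2$ if $\theta_j=-a$.
\item[(c)] $\inner{\beta_\alpha,v}<t_\alpha(\theta)$ for all $\alpha$ and all $v\in\S{B}_0$.
\end{enumerate}
Since $\Psi_\theta(v)\ge\frac12|v|^2-|v|\sum|\beta_\alpha|$, these properties amount to strict inequalities on a compact set. They persist under small changes of the $\beta_\alpha$ in \eqref{eq:ridge}. From now on we use only \eqref{eq:ridge} and (a)--(c), so we may assume $\beta_\alpha\in\S{N}_\mu$.

\step{2} Next we realize the model. Write $\beta_\alpha=w_\alpha(P_\alpha x_\alpha-x_\alpha)$, where $x_\alpha$ lies on the wall belonging to $P_\alpha$, and $w_\alpha>0$ is so large that $x_\alpha$ is interior to $\S{K}$. For each $\alpha$, add to $q$ the mass $rw_\alpha$, spread uniformly on the ball of radius $r^2$ about
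\[
x_\alpha+\frac{r\,t_\alpha(\theta)}{w_\alpha\inner{\mu-P_\alpha\mu,\mu}}\,\mu .
\]
Remove the same total mass from the uniform component on the central ball, and translate this component by $O(r)$ so that the mean is again $\mu$. Call the result $q_{n,\theta}$. It tends to $q$ in total variation, uniformly in $\theta$.

For $x$ in the ball with index $\alpha$, we have $\inner{x-P_\alpha x,\mu}=rt_\alpha(\theta)/w_\alpha+O(r^2)$, while all permutations other than $I$ and $P_\alpha$ lose a fixed amount. So $q_{n,\theta}$ lives on $\S{K}\cap\S{C}$ for large $n$. Moreover, there is a $u^*>0$, independent of $\theta$ and of large $n$, with the following property. For $|u|\le u^*$, we have $k_x(u)=(\inner{P_\alpha x-x,\mu+u})_+$ on the ball with index $\alpha$, and $k_x(u)=0$ on the rest of the support. For bounded $v$, a point of the ball with index $\alpha$ satisfies
\[
r^{-2}\cdot rw_\alpha\,k_x(rv)=\big(\inner{\beta_\alpha,v}-t_\alpha(\theta)+O(r)\big)_+ .
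\]
Let $\Phi_{n,\theta}$ be the function $\Phi_n$ of $q_{n,\theta}$. We conclude that $\Phi_{n,\theta}\to\Psi_\theta$ uniformly in $\theta$ and on bounded sets. For large $n$, we also have $\Phi_{n,\theta}(v)=\frac12|v|^2$ on $\S{B}_0$ by (c), and $\Phi_{n,\theta}(v)\ge\frac12|v|^2-C|v|$ for $r|v|\le u^*$.

\step{3} The error $O(r)$ may be much larger than $\eta_n$, so we adjust the minima exactly. The Poincar\'e--Miranda theorem \cite{Kulpa1997} states that a continuous map $[-a,a]^k\to\R^k$ has a zero if its $j$-th component is positive on the face $\theta_j=a$ and negative on the face $\theta_j=-a$, for every $j$. By (b), it applies for large $n$ to the map with components $\min_{\S{B}_j}\Phi_{n,\theta}-\eta_nd_j$. Choose a zero $\theta$ and put $q_n=q_{n,\theta}$. Then
\begin{equation}\label{eq:depth}
\min_{\S{B}_j}\Phi_n=\eta_nd_j\qquad(0\le j\le k).
\end{equation}
By (a) and Part 2, we have $\Phi_n\ge c/2$ outside the balls as long as $r|v|\le u^*$. At points of $\S{K}$ with distance at least $u^*$ from the orbit of $\mu$, the function $f_{q_n}-f_{q_n}(\mu)$ is bounded below by a positive constant, because $f_{q_n}\to f_q$ uniformly. With \eqref{eq:pop}, this shows the first assertion.

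\step{4} Consider a sample from $q_n$. The following statements hold with probability tending to one. By uniform convergence, $|\mu_n-\mu|\le u^*$. Since $nr\to\infty$, at most $2nr\sum w_\alpha$ sample points lie in the added balls. Then $f_n(\mu_n)\le f_n(\mu)$ gives $\frac12|U_n|^2\le(\eta_n|G_n|+C)|U_n|$, so $|U_n|\le R$ for a constant $R$. We take $R$ so large that $|v|\le R$ on all $\S{B}_j$.

By \eqref{eq:maximal} with $p=O(r)$, we have $\sup_{|v|\le R}|E_n(v)|=o_P(1)$. Since $\Phi_n\ge c/2$ outside the balls, \eqref{eq:sample} shows that $U_n$ lies in one of them. By \eqref{eq:depth}, the minimum of \eqref{eq:sample} over $\S{B}_j$, divided by $\eta_n$, differs from $d_j-\inner{G_n,u_j}$ by at most $\rho|G_n|+o_P(1)$. Finally, $G_n\to G$ in distribution by Lindeberg's theorem. The portmanteau theorem gives the second assertion.
\end{proof}

\subsection{Proof of Theorems \ref{thm:transfer} and \ref{thm:estimators}}\label{app:baire}

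\step{1} The space $\S{S}$ is complete, and non-empty by Lemma \ref{lem:clear}. Let $\S{R}\subseteq\S{S}$ consist of the distributions whose expected partition is unique and regular. The expected partition set is upper semicontinuous in $Q$. Thus it is an open condition that this set has diameter below $1/k$ and consists of regular partitions. Hence $\S{R}$ is a countable intersection of open sets, and the expected partition is continuous on $\S{R}$.

For $\S{S}=\S{D}_{\mu_0}$, the set $\S{R}$ is dense by Lemma \ref{lem:clear}. For $\S{S}=\S{D}$, translate the distribution $q$ of that lemma by a small vector $w$. Near $\mu$, its function $f$ equals $\frac12|z-\mu-w|^2$ up to a constant. By uniform convergence, $\mu+w$ represents its only expected partition. We may choose $w$ such that $\mu+w$ is regular and, if $\ell=4$, has unequal row lengths. So $\S{R}$ is residual in both cases. For $\ell=4$ and $\S{S}=\S{D}$, equal row lengths define a nowhere dense subset of $\S{R}$.

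In the rest of the proof, we represent partitions with the rows in lexicographically decreasing order. Near a regular $\mu$ this is the nearest representation, so limit laws are unaffected. With this convention, the law of $U_n$ is a weakly continuous function of $Q\in\S{R}$ for fixed $n$.

\step{2} For $Q\in\S{R}$, let $G$ be centered Gaussian with the covariance of $Q^\mu$, which is non-singular. Let $\S{L}_Q$ be the set of laws of $\nabla\psi(G)$ for
\begin{equation}\label{eq:psi}
\psi(g)=\max_{0\le j\le k}\big(\inner{g,u_j}-d_j\big),
\end{equation}
where $u_0=0$, $d_0=0$, $d_1,\dots,d_k>0$, and $(u_1,\dots,u_k)$ is generic in some flexible subspace.

Let $O$ range over a countable base of the weak topology on laws on $\S{V}$. Let $\S{G}_{O,N}$ be the open set of all $Q\in\S{R}$ for which the law of $U_n$ belongs to $O$ for some $n\ge N$. Suppose that $\S{L}_Q$ meets $O$. Apply Lemma \ref{lem:clear} with small $\varepsilon$, and then Lemma \ref{lem:plant} with small $\rho$. As $\varepsilon,\rho\to0$, the lower bounds in Lemma \ref{lem:plant}(2) tend to $\Prob(\nabla\psi(G)=u_j)$, and these numbers sum to one. Hence $q_n\in\S{G}_{O,N}$ for large $n$. This shows that $Q$ lies in the closure of $\S{G}_{O,N}$.

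The boundary of an open set is nowhere dense. Remove from $\S{R}$ the boundaries of all sets $\S{G}_{O,N}$. For $Q$ in the remaining residual set, $\S{L}_Q\cap O\ne\emptyset$ implies $Q\in\S{G}_{O,N}$ for all $N$. So every law in the closure of $\S{L}_Q$ is a limit law of $Q$.

\step{3} Let $\nu$ be a law on a flexible subspace $\S{W}$. By McCann's version of Brenier's theorem \cite{McCann1995}, every law is the image of a given absolutely continuous law under the gradient of a convex function. So $\nabla\psi(G)$ has law $\nu$ for some convex $\psi$. As $G$ has full support, $\psi$ is finite and all its subgradients lie in $\S{W}$. Subtract from $\psi$ a supporting affine function at $0$. This translates $\nu$ and gives $\psi\ge\psi(0)=0$.

Now $\psi$ is the supremum of $0$ and countably many affine functions $\inner{\cdot,u_j}-d_j$ with $u_j\in\S{W}$ and $d_j\ge0$. After truncation and a small perturbation, it is a pointwise limit of functions of the form \eqref{eq:psi}. Their gradients converge almost everywhere \cite[Theorem 24.5]{Rockafellar1970}. Hence the translate of $\nu$ lies in the closure of $\S{L}_Q$. This proves Theorem \ref{thm:transfer}.

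\step{4} For Theorem \ref{thm:estimators}, let $\S{S}=\S{D}$. Let $\S{H}_k$ be the set of all $Q\in\S{R}$ such that $\Prob(\delta(\widehat M_n,M)\le r_n)<1/k$ for some $n\ge k$. This probability is upper semicontinuous in $Q$, so $\S{H}_k$ is open in $\S{R}$.

To show that $\S{H}_k$ is dense, start from $Q\in\S{R}$ and apply Lemma \ref{lem:clear}. Then apply Lemma \ref{lem:plant} on a flexible line, with all $d_j=0$, with $|u_i-u_j|\ge4$ for $i\ne j$, and with $\rho\le1/2$. For large $n$, the distribution $q_n$ has $k+1$ regular expected partitions at mutual distance at least $3r_n$. For one of them, say $M$, we have $\Prob(\delta(\widehat M_n,M)\le r_n)\le1/(k+1)$ under $q_n$. Lemma \ref{lem:clear} with $\varepsilon=n^{-2}$ makes $M$ unique and changes this probability by at most $2/n$. For large $n$, the result lies in $\S{H}_k$ and is close to $Q$. The intersection of all $\S{H}_k$ is the desired residual set. \qed

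\subsection{Proof of Prop.~\ref{prop:flexible}}

\step{1} Let $\S{T}$ be the space of $(\ell\times\ell)$-matrices with zero row and column sums, and let $\S{T}_0$ be its subspace of trace zero. The map $\Lambda(x)=x\mu^T$ sends $\S{V}$ onto $\S{T}$ and $\mu^\perp$ onto $\S{T}_0$. Its kernel is $\S{W}_\mu$, and $\inner{Px,\mu}=\tr(P\Lambda(x))$.

Let $\S{E}$ be the set of all matrices $(P-I)C$, where $P$ is an $\ell$-cycle and $C\in\S{T}$ satisfies
\[
\tr C=\tr PC>\tr P'C\qquad\text{for all }P'\in\Pi\setminus\{I,P\}.
\]
This set is invariant under non-zero scaling and under conjugation by $\Pi$. Since $P-I$ is invertible on $\one^\perp$, it is open in $\S{T}_0$. For the same reason, every $b$ with $\Lambda(b)\in\S{E}$ is the wall normal of $x=(P-I)^{-1}b$.

The matrix $C_0=J(I+P^T)J$ satisfies the displayed condition. Indeed, up to a constant, $\tr P'C_0$ counts the rows in which $P'$ agrees with $I$ or with $P$. For an $\ell$-cycle $P$, only $P'=I$ and $P'=P$ do so in every row. Thus $\S{E}\ne\emptyset$, and $\S{N}_\mu$ spans $\mu^\perp$. As $\Lambda$ is an open map, we obtain
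\begin{equation}\label{eq:closure}
\S{W}_\mu\subseteq\Lambda^{-1}(\overline{\S{E}})\subseteq\overline{\S{N}}_\mu .
\end{equation}
Adding a small multiple of $C_0$ to $JCJ$ shows, for every $(\ell\times\ell)$-matrix $C$, that
\begin{equation}\label{eq:weak}
\tr C=\tr PC=\max_{P'\in\Pi}\tr P'C\quad\Longrightarrow\quad(P-I)CJ\in\overline{\S{E}} .
\end{equation}

\step{2} The vertices $w_1,\dots,w_s$ of a suitably scaled centered regular simplex form a Parseval frame of $\S{W}_\mu$. They form a minimal linearly dependent set, and such a set cannot be split into parts with independent spans. This completes the first assertion.

More generally, suppose that a subspace $\S{U}\perp\S{W}_\mu$ has a Parseval frame $b_1,\dots,b_N$ in $\Lambda^{-1}(\overline{\S{E}})$. Then the vectors
\[
\frac{w_1}{\sqrt2},\ w_2,\dots,w_s,\qquad\frac1{\sqrt2}\Big(b_i\pm\frac{w_1}{\sqrt{2N}}\Big)\quad(1\le i\le N)
\]
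form a Parseval frame of $\S{U}\oplus\S{W}_\mu$, which lies in $\overline{\S{N}}_\mu$ by \eqref{eq:closure}. It is connected, because each pair on the right forms a minimal dependent set with the first vector. Thus $\S{U}\oplus\S{W}_\mu$ is flexible.

\step{3} Let $\ell\ge4$, and let $Pe_a=e_{a-1}$ with indices modulo $\ell$. The matrices
\[
(e_2+e_3)(e_2-e_4)^T,\qquad e_2(e_1+e_2)^T,\qquad-e_2e_4^T-e_4e_2^T
\]
satisfy the hypothesis of \eqref{eq:weak}, with maxima $1$, $1$, and $0$. Hence $\overline{\S{E}}$ contains
\begin{gather*}
T_1=(e_1-e_3)(e_2-e_4)^T,\qquad T_2=(e_1-e_2)(e_1+e_2)^TJ,\\
T_3=(e_2-e_1)e_4^TJ+(e_4-e_3)e_2^TJ .
\end{gather*}
The following table lists the values of three quadratic forms that are invariant under conjugation by $\Pi$. The last row gives their sums over an orthonormal basis of $\S{T}_0$.
\[
\begin{array}{c|ccc}
 & |T|^2 & \tr T^2 & \sum_aT_{aa}^2\\ \hline
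T_1 & 4 & 0 & 0\\
T_2 & 4(\ell-2)/\ell & 0 & 2(\ell-2)^2/\ell^2\\
T_3 & 4(\ell-1)/\ell & 2 & 4/\ell^2\\ \hline
\S{T}_0 & \ell(\ell-2) & \ell-2 & (\ell-1)(\ell-2)/\ell
\end{array}
\]
In the last row, the first entry is $\dim\S{T}_0$. The second is the difference of the dimensions of its symmetric and antisymmetric parts. The third holds because the projection of $e_ae_a^T$ onto $\S{T}_0$ has squared norm $(1-\frac1\ell)^2(1-\frac1{\ell-1})$. The first three rows are linearly independent, and the last row is their combination with weights
\begin{equation}\label{eq:weights}
c_1=\frac{(\ell-2)(\ell-4)}4,\qquad c_2=\frac{\ell+1}2,\qquad c_3=\frac{\ell-2}2 .
\end{equation}

Under conjugation, $\S{T}_0$ is the sum of the three non-isomorphic irreducible representations with shapes $(\ell-1,1)$, $(\ell-2,2)$, and $(\ell-2,1,1)$ \cite[Exercise 4.19]{Fulton1991}. Hence the invariant quadratic forms on $\S{T}_0$ form a space of dimension three, spanned by those in the table. So every invariant form $A$ has trace $\sum_ic_iA(T_i)$. For $Y\in\S{T}_0$, apply this to the form $T\mapsto\frac1{\ell!}\sum_{R\in\Pi}\inner{RTR^T,Y}^2$, whose trace is $|Y|^2$. We find
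\[
|Y|^2=\sum_{i=1}^3\frac{c_i}{\ell!}\sum_{R\in\Pi}\inner{RT_iR^T,Y}^2 .
\]
The weights are non-negative, so $\S{T}_0$ has a Parseval frame in $\overline{\S{E}}$. If $\mu$ is equilateral, then $\Lambda$ is a multiple of an isometry from $\S{U}_\mu=\mu^\perp\cap\S{W}_\mu^\perp$ onto $\S{T}_0$. Part 2 gives the third assertion.

\step{4} For $\ell\ge5$, all weights \eqref{eq:weights} are positive. Replace the $T_i$ by nearby elements of $\S{E}$. The linear system for the weights still has a positive solution. Thus $\S{U}_\mu$ has a Parseval frame $(b_i)$ with $b_i\mu^T\in\S{E}$. For $z$ near $\mu$, there is an orthogonal map $O$ near the identity with $O\S{U}_\mu=\S{U}_z$. The matrices $(Ob_i)z^T$ lie in $\S{T}_0$, and hence in $\S{E}$ by openness. Part 2 gives the fourth assertion.

\step{5} Let $\ell=3$, with the right angle at $\mu_2$. Regard the $\mu_a$ as row vectors. Then $(e_1-e_2)(\mu_3-\mu_2)$ and $(e_3-e_2)(\mu_1-\mu_2)$ are orthogonal to each other and to $\S{W}_\mu$. Their images under $\Lambda$ are multiples of conjugates of $T_2$, which belongs to $\overline{\S{E}}$ for $\ell=3$ as well. Part 2 gives a flexible subspace of dimension $2+2(m-2)$. \qed

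\subsection{Proof of Prop.~\ref{prop:obstruction}}

We construct a quadratic form that is non-positive on wall normals and has positive trace on $\mu^\perp$. Then we turn it into a differential inequality for the Fr\'echet function. Recall that $\mu$ has distinct rows.

\subsubsection*{Step 1: Signs of a Wall Normal}

For $b,z\in\S{V}$, put $\tau_{ac}=\inner{b_a,z_a-z_c}$, where subscripts denote rows. Let $b=Px-x\in\S{N}_z$. Then $\tau$ has zero diagonal. Its columns sum to zero, because $\inner{b,z}=0$ and $\sum_ab_a=0$. We claim that there is an $\ell$-cycle $\pi$ such that
\begin{equation}\label{eq:signs}
\tau_{a,\pi a}\le0\le\tau_{\pi a,a}\qquad\text{for all }a .
\end{equation}

Write $(Px)_a=x_{\pi a}$. Each cycle of $\pi$ changes $\inner{x,z}$ by a non-positive amount, and these amounts sum to zero. Since only two permutations are optimal, $\pi$ has just one non-trivial cycle. Exchanging rows $a$ and $\pi a$ improves neither $x$ nor $Px$. These two facts are the two inequalities \eqref{eq:signs} for $a$ on that cycle.

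Suppose that $c$ is not on the cycle. The rows of $\tau$ outside the cycle vanish, so the numbers $\tau_{ac}$ sum to zero along the cycle. Hence $\tau_{ac}\le0\le\tau_{\pi a,c}$ for some $a$ on it. Inserting $c$ between $a$ and $\pi a$ preserves \eqref{eq:signs}. Repeating this proves the claim.

\subsubsection*{Step 2: The Quadratic Form}

We construct quadratic forms $A_z$ on $\S{V}$, continuous in $z$, such that
\begin{equation}\label{eq:certificate}
A_z\le0\ \text{ on }\S{N}_z,\qquad\tr(A_\mu|\mu^\perp)>0 .
\end{equation}
By scaling, we may assume $|\mu|=1$ in this step. Then the trace in question is $\tr A_\mu-A_\mu(\mu)$.

\step{1} Let $\ell=3$. Choose two closest rows $\mu_a,\mu_c$, and put $d=\mu_a-\mu_c$. The three squared distances between rows sum to $3$, so $0<|d|\le1$. The form $A_z(b)=\tau_{ac}\tau_{ca}$ is non-positive on $\S{N}_z$ by \eqref{eq:signs}. We have $A_\mu(b)=-\inner{b_a,d}\inner{b_c,d}$. Thus $\tr A_\mu=|d|^2/3$ and $A_\mu(\mu)\le|d|^4/4$, which gives \eqref{eq:certificate}.

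\step{2} Let $\ell=4$. We show that every matrix $\tau$ with zero diagonal, zero column sums, and signs \eqref{eq:signs} satisfies
\begin{equation}\label{eq:four}
\Delta:=2\sum_{a<c}(\tau_{ac}-\tau_{ca})^2-\sum_a\Big(\sum_c\tau_{ac}\Big)^2\ge0 .
\end{equation}
Relabel so that $f_a=\tau_{a,a+1}\ge0$ and $g_a=-\tau_{a+1,a}\ge0$, with indices modulo $4$. Put $w_a=f_a+g_a$ and $\omega=\tau-\tau^T$. The matrices $\omega$ and $\tau$ have the same row sums. Expanding their squares gives
\[
\Delta/2=(w_1+w_3)(w_2+w_4)-(\omega_{13}-\omega_{24})(w_1-w_3)-(\omega_{13}+\omega_{24})(w_2-w_4).
\]
For $i=1,2$, put
\[
W_i=w_i+w_{i+2},\qquad\alpha_i=w_i-w_{i+2},\qquad\beta_i=(f_i-g_i)-(f_{i+2}-g_{i+2}).
\]
Then $|\alpha_i|,|\beta_i|\le W_i$. The column sums give $\omega_{13}=-f_2+f_4-g_1+g_3$ and $\omega_{24}=f_1-f_3-g_2+g_4$. Hence $\omega_{13}-\omega_{24}=-\alpha_1-\beta_2$ and $\omega_{13}+\omega_{24}=\beta_1-\alpha_2$. We obtain
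\begin{align*}
\Delta/2&=W_1W_2+\alpha_1^2+\alpha_2^2+\alpha_1\beta_2-\alpha_2\beta_1\\
&\ge(W_1-|\alpha_1|)(W_2-|\alpha_2|)+\alpha_1^2-|\alpha_1\alpha_2|+\alpha_2^2\ \ge\ 0 .
\end{align*}

\step{3} The hypotheses of \eqref{eq:four} persist when column $c$ is multiplied by a weight $\lambda_c\ge0$. We adapt the weights to $\mu$. Put
\[
\Gamma=\mu\mu^T,\qquad y_a=|\mu_a|^2-\tfrac14,\qquad\lambda_a=\tfrac14-\tfrac12y_a .
\]
Then $\sum y_a=0$ and $\sum\lambda_a=1$, and $y\ne0$ by assumption. From $|\mu_a|^2=|\sum_{c\ne a}\mu_c|^2\le3(1-|\mu_a|^2)$ we get $y_a\le1/2$. Equality would force three equal rows. So $y_a<1/2$ and $\lambda_a>0$. With $\bar z=\sum_c\lambda_cz_c$, inequality \eqref{eq:four} for the matrix $(\lambda_c\tau_{ac})$ says that
\[
A_z(b)=\sum_a\inner{b_a,z_a-\bar z}^2-2\sum_{a<c}\inner{\lambda_cb_a+\lambda_ab_c,\,z_a-z_c}^2
\]
is non-positive on $\S{N}_z$.

Write $\kappa=y^T\Gamma y\ge0$, so that $|\bar\mu|^2=\kappa/4$. The form $b\mapsto\inner{\sum_at_ab_a,d}^2$ has trace $|Jt|^2|d|^2$ on $\S{V}$. We also have
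\[
\sum_c|\mu_a-\mu_c|^2=2+4y_a,\qquad\sum_{a<c}\lambda_a\lambda_c|\mu_a-\mu_c|^2=\sum_a\lambda_a|\mu_a|^2-|\bar\mu|^2 .
\]
Therefore
\begin{align*}
\tr A_\mu&=\tfrac34(1+\kappa)-\tfrac32\sum_a\lambda_a^2(2+4y_a)+\sum_a\lambda_a\big(\tfrac14+y_a\big)-\tfrac14\kappa\\
&=\tfrac14+\tfrac14|y|^2+\tfrac12\kappa-\tfrac32\sum_ay_a^3 .
\end{align*}
To bound $A_\mu(\mu)$, put $\xi=y+\frac12\Gamma y$. Then $\inner{\mu_a,\mu_a-\bar\mu}=\frac14+\xi_a$. The antisymmetric matrix $\omega_{ac}=\inner{\lambda_c\mu_a+\lambda_a\mu_c,\mu_a-\mu_c}$ has row sums $\xi+y/2$. Every antisymmetric $(4\times4)$-matrix satisfies $|\omega\one|^2\le4\sum_{a<c}\omega_{ac}^2$. Since $\tr\Gamma=1$, we have $|\Gamma y|^2\le\kappa$. Thus
\[
A_\mu(\mu)\le\tfrac14+|\xi|^2-\tfrac12\big|\xi+\tfrac12y\big|^2\le\tfrac14-\tfrac18|y|^2+\tfrac38\kappa .
\]
Together, these formulas give
\begin{equation}\label{eq:trace}
8\tr(A_\mu|\mu^\perp)\ge3|y|^2+\kappa-12\sum_ay_a^3 .
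\end{equation}

\step{4} It remains to show that the right side of \eqref{eq:trace} is positive. Let $S$ be the matrix of $\Gamma$ in the orthonormal basis
\[
\tfrac12(1,1,-1,-1),\qquad\tfrac12(1,-1,1,-1),\qquad\tfrac12(1,-1,-1,1)
\]
of $\one^\perp$. It is positive semidefinite with trace one. In this basis, $y$ has the coordinates $\gamma=(S_{23},S_{13},S_{12})$. With $p=\gamma_1\gamma_2\gamma_3$, we have
\[
\sum_ay_a^3=3p,\qquad\kappa=\sum_iS_{ii}\gamma_i^2+6p .
\]
If $p\le0$, positivity is clear. If $p>0$, the principal $(2\times2)$-minors of $S$ give $p\le S_{11}S_{22}S_{33}\le1/27$. The inequality of arithmetic and geometric means gives $\kappa\ge9p$ and $|y|^2\ge3p^{2/3}$. So the right side of \eqref{eq:trace} is at least $9p^{2/3}-27p$. This is positive unless $p=1/27$. In that case all $|\gamma_i|$ equal $1/3$, and since $p>0$, some $y_a$ equals $1/2$. We excluded this in Part 3. This proves \eqref{eq:certificate}.

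\subsubsection*{Step 3: The Differential Inequality}

Let $A_\mu(\partial)$ be the second-order operator obtained by substituting partial derivatives for the coordinates in $A_\mu$, and let $L$ be the Laplacian on $\S{V}$. Fix $\varepsilon>0$. For all $z$ in some neighborhood of $\mu$, property \eqref{eq:certificate} gives $A_\mu(b)\le\varepsilon|b|^2$ on $\S{N}_z$.

Almost every $x$ has distinct rows. Then $h_x$ is the support function of a polytope with the $\ell!$ vertices $Px$. Its distributional Hessian is a sum over the edges. An edge with edge vector $b$ contributes $b\otimes b/|b|$ times the surface measure on its normal cone. For $z$ in the relative interior of this cone, we have $b\in\S{N}_z$. Hence $A_\mu(\partial)h_x\le\varepsilon Lh_x$ on the neighborhood, which does not depend on $x$. Integration gives the same inequality for $h_Q$.

Let $\nu$ be a limit law, and put $H_n(v)=r_n^{-2}k_{Q^\mu}(r_nv)$. These functions are convex, and $0\le H_n(v)\le|v|^2/2$ by \eqref{eq:pop}. After passing to a further subsequence, they converge locally uniformly to a convex function $H$. The functions $k_{Q^\mu}(u)$ and $h_Q(\mu+u)$ differ by an affine function, and $\varepsilon$ was arbitrary. Therefore
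\begin{equation}\label{eq:pde}
A_\mu(\partial)H\le0
\end{equation}
as a measure on $\S{V}$. Homogeneity gives $H_n(v+s\mu)=(1+r_ns)H_n\big(v/(1+r_ns)\big)$, so $H$ is constant in the direction $\mu$.

From $f_n(\mu_n)\le f_n(\mu)$, \eqref{eq:sample}, and \eqref{eq:maximal} with $p\le1$, we get $\frac12|U_n|^2-H_n(U_n)\to0$ in probability along the subsequence. Thus $H(v)=|v|^2/2$ on the support of $\nu$. Let $v^\perp$ be the projection of $v$ onto $\mu^\perp$. By Prop.~\ref{prop:length}, we have $H(v)=|v^\perp|^2/2$ on the set $\operatorname{supp}\nu+\R\mu$.

Suppose that this set has positive Lebesgue measure. By Alexandrov's theorem \cite[Section 6.4]{Evans1992}, $H$ has a second-order Taylor expansion almost everywhere, whose Hessian is the density of the absolutely continuous part of its distributional Hessian. At almost every density point of the set, this expansion agrees with that of $|v^\perp|^2/2$. Then \eqref{eq:pde} gives $\tr(A_\mu|\mu^\perp)\le0$, in contradiction to \eqref{eq:certificate}. \qed

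\end{appendix}

\end{document}
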